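# Gathering in Auto-Regressive Independent Process Analysis: The Price of Avoiding Combinatorial Efforts

Claude

*Autonomous unpublished manuscript*

**Abstract** In Auto-Regressive Independent Process Analysis (AR-IPA), the coordinates returned by Independent Component Analysis can be grouped according to the hidden block structure of an estimated predictive matrix. We ask how inaccurate the estimate may be. Let its error be arbitrary, with operator norm at most $\eta$. Let every block have at most $d$ coordinates, $d\ge2$, and lie at distance at least $\delta$ from any further splitting of them. Exhaustive search needs only $\delta>2\eta$. The entrywise gathering rule of Szabó, Póczos and Lőrincz needs a ratio $\delta/\eta$ of order $d$. We give a deterministic polynomial-time procedure that succeeds whenever $\delta\ge10\eta\sqrt{\ln d}$. We then prove that the exponent $1/2$ of the logarithm cannot be lowered, unless NP has randomized quasi-polynomial-time algorithms. Under the randomized exponential time hypothesis, no polynomial-time procedure achieves the ratio $o(\sqrt{\ln d/\ln\ln d})$. Both lower bounds hold for two blocks of equal, known size.

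**Key words** Independent Process Analysis, auto-regressive processes, block structure, computational lower bounds

## Originality and Contribution

Gathering by the predictive matrix replaces a search over partitions with a fast computation. We measure how much tolerance to worst-case error such a replacement must give up. The known rule loses a factor linear in the block dimension. We reduce the loss to the square root of a logarithm and show, under standard complexity assumptions, that this is nearly the least possible.

## 1 Introduction

Independent Subspace Analysis (ISA) looks for independent groups of coordinates in a linear mixture [2]. A common approach runs Independent Component Analysis (ICA) first and groups its outputs afterwards; see [3] for an overview. When the number and the sizes of the groups are unknown, the second step appears to require a search over all partitions.

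For auto-regressive (AR) sources, Szabó, Póczos and Lőrincz [1] found a way around this search. They express the estimated predictive matrix in the ICA coordinates, join two coordinates when an entry between them exceeds a threshold, and return the connected components. They call this *gathering*, and they study the range of successful thresholds experimentally. The rule examines entries one at a time, so it can miss a strong coupling that is spread over many small entries.

Other grouping methods use joint diagonalization [4] or matrices of pairwise dependence [5]. Error control and perturbation theory have been developed for joint block diagonalization, where the basis is unknown too [6, 7]. Efficient grouping is also possible with oracles for mutual information [8] or for hypergraph cuts [9]. These results use different inputs or different measures of separation from ours.

For the problem considered here, the best polynomial-time guarantee we know how to obtain from existing tools comes from minimum cuts. It loses a factor of order $\sqrt d$ (Note 1). On the negative side, a cut of operator norm at most one in an unweighted graph is a matching cut, and deciding whether one exists is NP-complete [10]. Cuts with a local load objective are studied in [11]. We know of no earlier lower bound for gathering with a growing gap, or under the promise that the partition is unambiguous.

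Our algorithm repeatedly contracts a pair that is known to be safe, as in [12]. It finds the pair by the entropy method for random walks [13, 14]. The lower bound uses the spectral form of Huang's sensitivity theorem [15, 16]. This theorem turns a cut of small operator norm into Boolean functions of low degree, which we analyze with tools from probabilistically checkable proofs.

Section 2 defines the gathering task. Section 3 gives the algorithm and the two main theorems, and Section 4 illustrates them. Sections 5 and 6 contain the discussion and the conclusions. The proofs are in the Appendix.

## 2 The Model

We recall how the predictive matrix is estimated (Section 2.1) and then define the task (Section 2.2).

### 2.1 The AR-IPA Equations

The hidden process and the observation are $D$-dimensional and satisfy

$$\mathbf s(t+1)=\mathbf F\mathbf s(t)+\mathbf e(t),\qquad \mathbf z(t)=\mathbf A\mathbf s(t). \tag{1}$$

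The coordinates of $\mathbf s$ fall into mutually independent blocks, and $\mathbf F$ vanishes between different blocks. The observation is an AR process with predictive matrix $\mathbf F_z=\mathbf A\mathbf F\mathbf A^{-1}$. Whitening the innovations makes $\mathbf A$ orthogonal.

As in [1], we assume that an exact ICA solution $\mathbf W$ separates the subspaces up to a permutation of the coordinates. We use these coordinates from now on, so $\mathbf F=\mathbf W\mathbf F_z\mathbf W^T$. An AR fit $\hat{\mathbf F}_z$ and an orthogonal ICA estimate $\hat{\mathbf W}$ give $\hat{\mathbf F}=\hat{\mathbf W}\hat{\mathbf F}_z\hat{\mathbf W}^T$. By the triangle inequality,

$$\|\hat{\mathbf F}-\mathbf F\|\le\|\hat{\mathbf F}_z-\mathbf F_z\|+2\|\mathbf F\|\,\|\hat{\mathbf W}-\mathbf W\|. \tag{2}$$

All matrix norms are Euclidean operator norms. In this norm, the errors of the two earlier stages reach the gathering stage with no dimensional factor.

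### 2.2 The Gathering Task

For disjoint sets of coordinates $S,S'$, define their *coupling* by

$$\operatorname{cpl}_{\mathbf F}(S,S'):=\max\{\|\mathbf F_{S,S'}\|,\|\mathbf F_{S',S}\|\}, \tag{3}$$

where the subscripts select rows and columns. For two singletons, this is the quantity thresholded in [1].

**Definition 1** A block $B$ is *$\delta$-connected* if $\operatorname{cpl}_{\mathbf F}(S,B\setminus S)\ge\delta$ for every nonempty proper subset $S$ of $B$.

The coupling in this definition equals the distance from $\mathbf F_{B,B}$ to the matrices that are block-diagonal with respect to $\{S,B\setminus S\}$. Thus $\delta$ is a margin against further splitting.

**Definition 2** In the *gathering task*, we are given $\hat{\mathbf F}$, $\eta\ge0$ and $\delta>0$. It is promised that $\|\hat{\mathbf F}-\mathbf F\|\le\eta$ for a matrix $\mathbf F$ that vanishes between the blocks of an unknown partition, and that all these blocks are $\delta$-connected. The goal is to return the partition.

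We write $d\ge2$ for an upper bound on the block sizes. In statements about running time, the input is rational.

## 3 Gathering Theorems and Consequences

We first give the benchmarks (Section 3.1). The algorithm follows in Section 3.2 and the lower bound in Section 3.3.

### 3.1 Exhaustive Search and Entrywise Gathering

**Proposition 1**

1. *Exhaustive search solves the gathering task if $\delta>2\eta$. If $\delta\le2\eta$, no procedure solves every instance.*
2. *The entrywise rule of [1], with threshold $\eta$, solves the task if $\delta>d\eta$. If $d$ is even and $\delta\le d\eta/2$, there is an instance on which it fails for every threshold.*

(See Appendix A.1.)

**Note 1** Give the pair $\{a,b\}$ the weight $\hat F_{ab}^2+\hat F_{ba}^2$. The cut around a block has weight at most $2d\eta^2$. For $\delta>\eta$, a cut that splits a block has weight at least $(\delta-\eta)^2$. Pairwise minimum cut computations therefore solve the task when $\delta>(1+\sqrt{2d})\eta$.

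### 3.2 Non-combinatorial Gathering by Random Walks

The procedure keeps a set $R$ of remaining coordinates, partitioned into *groups*. Initially $R$ contains all coordinates and the groups are singletons. Given a threshold $\epsilon$, it repeats the following steps until $R$ is empty.

1. For each group $G$, choose a unit vector $\mathbf u$ and a matrix $\mathbf M\in\{\hat{\mathbf F}_{R\setminus G,G},(\hat{\mathbf F}_{G,R\setminus G})^T\}$ such that $\mathbf y^G:=\mathbf M\mathbf u$ satisfies
$$\|\mathbf y^G\|^2\ge\tfrac12\operatorname{cpl}_{\hat{\mathbf F}}(G,R\setminus G)^2. \tag{4}$$
If $G=R$, put $\mathbf y^G=\mathbf 0$.
2. If some group has $\|\mathbf y^G\|\le\epsilon$, output it as a block, remove it from $R$, and return to step 1.
3. Otherwise define a transition matrix on the groups by $P(G,G)=0$ and
$$P(G,G')=\frac{\sum_{i\in G'}(y_i^G)^2}{\|\mathbf y^G\|^2}\qquad(G'\ne G). \tag{5}$$
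Put $\mathbf Q=(\mathbf I+\mathbf P)/2$.
4. Find the smallest integer $0\le t\le8\ln D$ for which two different groups have rows of $\mathbf Q^t$ at total variation distance at most $3/4$. Merge one such pair. If there is none, report failure.

The procedure uses neither the number of blocks nor their sizes.

**Theorem 1 (Gathering Theorem)** *In the gathering task, suppose that*

$$\delta\ge10\,\eta\sqrt{\ln d}. \tag{6}$$

*Then the procedure returns the blocks for every threshold $\epsilon\in[\eta,\delta/2]$. It is deterministic, uses $O(D^4\log D)$ arithmetic operations, and has polynomial bit complexity.* (See Appendix A.3.)

**Note 2** The theorem extends to several predictive matrices, as in an AR fit of higher order. Take the maximum over the lags in (3), assume error at most $\eta$ at every lag, and allow all lags in step 1. The correctness proof is unchanged.

### 3.3 The Lower Bound

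We say that an algorithm *achieves the ratio* $\kappa(D)$ if it solves the gathering task with probability at least $2/3$ whenever $\delta\ge\kappa(D)\eta$. Theorem 1 achieves $10\sqrt{\ln D}$.

**Theorem 2 (Limit of Non-combinatorial Gathering)** *Suppose that a randomized polynomial-time algorithm achieves the ratio $\kappa(D)$.*

1. *If $\kappa(D)=(\ln D)^{1/2-\alpha}$ for a fixed $\alpha\in(0,1/2)$, then 3-SAT on $N$ variables has a randomized algorithm with running time $\exp((\ln N)^{O(1)})$.*
2. *If $\kappa(D)=o(\sqrt{\ln D/\ln\ln D})$, then for every $a>0$, 3-SAT has a randomized algorithm with running time $\exp(O(N^a))$.*

*Both conclusions hold even if the algorithm only has to work when $\mathbf F$ and $\hat{\mathbf F}$ are symmetric, entrywise nonnegative and of norm at most $1/2$, and there are exactly two blocks, each of size $D/2$.* (See Appendix B.6.)

The second conclusion contradicts the randomized exponential time hypothesis. The theorem rests on the following construction.

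**Proposition 2** *There is an absolute constant $C$ with the following property. Let $k\ge2$ and $1\le r\le k$ be integers, and let $\Phi$ be a 3-CNF formula with distinct clauses and $N\le\binom{k+r}{r}$ variables. In time $\exp(Crk\ln k)$ one can construct a symmetric matrix $\hat{\mathbf F}$ with entries in $\{0,1,k\}$, whose order satisfies*

$$2^k\le D\le\exp(Crk\ln k). \tag{7}$$

*If $\Phi$ has exactly one satisfying assignment, then $\|\hat{\mathbf F}-\mathbf F\|\le1$ for a matrix $\mathbf F$ with two $\sqrt k$-connected blocks of size $D/2$. This matrix is obtained by deleting the entries of $\hat{\mathbf F}$ between the blocks. The assignment can be read from the partition.* (See Appendices B.2–B.5.)

### 3.4 Summary of the Bounds

| Procedure | Ratio $\delta/\eta$ |
|---|---|
| Entrywise gathering [1] | order $d$ is necessary and sufficient |
| Minimum cuts of squared entries | $O(\sqrt d)$ suffices |
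| Gathering by random walks | $10\sqrt{\ln d}$ suffices |
| Any polynomial-time procedure | $o(\sqrt{\ln d/\ln\ln d})$ does not suffice, under the randomized exponential time hypothesis |
| Exhaustive search | any ratio above $2$ suffices |

Table 1: Tolerance to arbitrary errors of bounded operator norm.

## 4 Illustrations

Two explicit examples show where the factors $d$ and $\sqrt{\ln d}$ come from.

### 4.1 A Diffuse Coupling

Let $d$ be even, and take a block with two halves of size $d/2$. Inside each half, let $\mathbf F$ be the adjacency matrix of a path with weights $\delta$. Between the halves, let every entry be $2\delta/d$. A cut that splits a half contains an entry $\delta$, and the cut between the halves has norm $\delta$. Hence the block is $\delta$-connected.

Add a one-dimensional block, and let the error consist of one entry $\eta$ joining it to the first block. Suppose $\delta\le d\eta/2$. The entrywise rule joins the halves only if $\epsilon<2\delta/d\le\eta$, and then it also joins the extra coordinate. No threshold works. The new procedure succeeds under (6), because step 1 measures all entries leaving a group together.

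### 4.2 The Boolean Cube

Consider the adjacency matrix of the cube $\{0,1\}^n$, so that $D=2^n$. A single vertex has coupling $\sqrt n$ to the rest. The edges of a coordinate cut form a matching, so such a cut has coupling $1$.

Any two vertices are separated by a coordinate cut. Thus every singleton can have coupling $\sqrt{\log_2D}$ while every possible merger destroys a cut of coupling one. This example has many weak cuts. The construction in Appendix B ties many cubes together so that just one weak cut remains, and finding it solves the formula.

## 5 Discussion

The algorithm turns uncertain local information into a certain merger. A step of the walk leaves the correct block with probability $O(\eta^2/\delta^2)$. Inside a block, the entropy of the walk is at most $\ln d$, which forces two walks to overlap substantially within $O(\ln d)$ steps. Under (6), walks from different blocks cannot overlap so soon.

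The lower bound applies to instances with an unambiguous answer. Exhaustive search would solve them with a large margin, and the number and sizes of the blocks are known. Of the two combinatorial problems named in [1], the difficulty therefore lies in assigning the coordinates.

The results have three limitations.

1. The error is worst-case, and the procedure sees the data only through $\hat{\mathbf F}$. Theorem 2 gives no lower bound on sample size for random estimation errors.
2. The blocks must be connected through the predictive matrix, as in [1]. Dependence carried only by the noise is invisible to this task.
3. The constants are not optimized, and we report no simulations. Condition (6) improves on the sufficient condition $\delta>d\eta$ from $d=17$ onwards, and the procedure is slower than the quadratic entrywise rule.

A factor $\sqrt{\ln\ln d}$ remains between the upper and the lower bound.

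## 6 Conclusions

Under arbitrary errors of bounded operator norm, polynomial-time gathering needs only $O(\sqrt{\ln d})$ times the accuracy that exhaustive search needs. Unless NP has randomized quasi-polynomial-time algorithms, no smaller power of the logarithm is enough.

# Appendix

Entropy $H$ is measured with the natural logarithm, and $\operatorname{TV}$ denotes total variation distance.

## A The Gathering Theorem (Proof)

### A.1 Proof of Proposition 1

If $S$ is a union of blocks, then $\operatorname{cpl}_{\hat{\mathbf F}}(S,S^c)\le\eta$. If $S$ splits a block, this coupling is at least $\delta-\eta$. For $\delta>2\eta$ the two cases can be told apart, which determines the partition.

Conversely, consider $\mathbf I$ and $\mathbf I+\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}$. They have different partitions, and their midpoint is within $\delta/2$ of both. This proves part 1.

Every cut of a $\delta$-connected block $B$ contains an entry of modulus at least $\delta/\sqrt{|S||B\setminus S|}\ge2\delta/d$. If $\delta>d\eta$, the estimate of this entry has modulus greater than $\eta$. Estimated entries between blocks have modulus at most $\eta$. Hence the entrywise rule succeeds. Section 4.1 gives the failing instance. ∎

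### A.2 Two Walks Must Overlap

**Lemma 1** *Let $\mathbf P$ be a stochastic matrix with zero diagonal on at most $d$ states, and let $\mathbf Q=(\mathbf I+\mathbf P)/2$. There are states $u\ne v$ and an integer $0\le t\le8\ln d$ such that*

$$\operatorname{TV}\big(\mathbf Q^t(u,\cdot),\mathbf Q^t(v,\cdot)\big)\le\tfrac12.$$

*Proof* We use the entropy increment argument of [13, 14]. Write $\mu_u^t=\mathbf Q^t(u,\cdot)$, take a stationary distribution $\nu$ of $\mathbf P$, and put

$$h_t=\sum_u\nu(u)H(\mu_u^t).$$

Then $h_0=0$ and $h_t\le\ln d$. Pinsker's inequality, applied to two distributions and their midpoint, gives

$$H\Big(\frac{\mu+\mu'}2\Big)\ge\frac{H(\mu)+H(\mu')}2+\frac12\operatorname{TV}(\mu,\mu')^2. \tag{8}$$

We have $\mu_u^{t+1}=\sum_vP(u,v)(\mu_u^t+\mu_v^t)/2$. Concavity of $H$, inequality (8) and stationarity now yield

$$h_{t+1}-h_t\ge\frac12\sum_{u,v}\nu(u)P(u,v)\operatorname{TV}(\mu_u^t,\mu_v^t)^2. \tag{9}$$

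Only pairs with $u\ne v$ have positive weight. If the lemma failed, each of the first $\lfloor8\ln d\rfloor+1$ increments would exceed $1/8$. Their sum would exceed $\ln d$, a contradiction. ∎

### A.3 Proof of Theorem 1

We show by induction that $R$ is a union of blocks and that every group lies inside a block.

*Step 2 is correct.* If $G$ is a whole block, then $\|\mathbf y^G\|\le\eta\le\epsilon$. Otherwise, Definition 1, (4) and (6) give

$$\|\mathbf y^G\|\ge\frac{\delta-\eta}{\sqrt2}>\frac\delta2\ge\epsilon.$$

So step 2 recognizes exactly the whole blocks.

*The walk rarely leaves a block.* Suppose step 3 is reached. The part of $\mathbf y^G$ outside the block of $G$ is a submatrix of the error, or of its transpose, applied to a unit vector. Its norm is at most $\eta$. Hence, from any group, a step of $\mathbf P$ leaves the current block with probability at most

$$\lambda:=\frac{2\eta^2}{(\delta-\eta)^2}<\frac1{32\ln d}. \tag{10}$$

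Here we used (6) and $10\sqrt{\ln d}-1>8\sqrt{\ln d}$.

*Step 4 finds a pair.* Fix a remaining block. It consists of at least two and at most $d$ groups. Restrict $\mathbf P$ to these groups and normalize the rows. Started at the same group, the lazy walks of the original and the restricted matrix can be coupled to agree for $t$ steps, except with probability $t\lambda/2$.

Apply Lemma 1 to the restricted matrix. For some $t\le8\ln d$, two rows of the original $\mathbf Q^t$ are then at distance at most $1/2+t\lambda<3/4$.

*The merger is correct.* The time chosen in step 4 is therefore at most $8\ln d$. Up to this time, each lazy walk stays in its own block with probability at least $1-t\lambda/2$. Rows belonging to different blocks are thus at distance at least $1-t\lambda>3/4$. The merged groups lie in one block, which completes the induction.

*Running time.* To obtain (4), treat both choices of $\mathbf M$ and keep the better result. The case $\mathbf M=\mathbf 0$ is trivial. Otherwise put $\mathbf N=\mathbf M^T\mathbf M$ and $j=\lceil\log_2D\rceil$. Some nonzero column of $\mathbf N^j$ has Rayleigh quotient for $\mathbf N$ at least

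$$\frac{\operatorname{tr}\mathbf N^{2j+1}}{\operatorname{tr}\mathbf N^{2j}}\ge\Big(\frac{\operatorname{tr}\mathbf N^{2j}}{|G|}\Big)^{1/(2j)}\ge\frac{\|\mathbf N\|}{\sqrt2}.$$

The first inequality is the power mean inequality. The procedure needs only ratios of squared norms, so the column need not be normalized.

Each iteration takes $O(D^3\log D)$ arithmetic operations on rationals of polynomial length. Every iteration lowers the number of groups by one, so there are $D$ iterations. ∎

## B The Lower Bound (Proof)

The encoding by polynomials and curves follows the approach of [17]. Representing a label by the sets that contain it is the long-code method [18]. Decoding from a small set of important labels is familiar from promise constraint satisfaction [19]. We keep only a small part of each long code and use the sensitivity theorem to recover the rest.

### B.1 Known Results

The degree of a Boolean function is the degree of its multilinear polynomial over the reals.

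**Fact 1** (Huang [15], in the form given in [16]) Let $g:\{0,1\}^n\to\{0,1\}$. Let $\rho(g)$ be the norm of the adjacency matrix of the graph of cube edges along which $g$ changes. Then $\deg g\le\rho(g)^2$.

**Fact 2** (Nisan and Smolensky; see [20]) A Boolean function of degree at most $k$ has a decision tree of depth at most $2k^4$. In particular, every input has a *certificate*: a set of at most $2k^4$ coordinates such that all inputs agreeing with it there have the same value.

**Fact 3** (a weak form of the theorem of Arora and Sudan [21]) There is an absolute integer $c_0\ge1$ with the following property. Let $k\ge2$, $r\ge1$ and $0<\gamma\le1/2$, and let $\mathbb K$ be a prime field of size at least $(kr/\gamma)^{c_0}$. For $g:\mathbb K^k\to\mathbb K$ and an affine line, consider the largest fraction of the line on which $g$ agrees with a univariate polynomial of degree at most $r$. If the average of this fraction over all lines is at least $\gamma$, then $g$ agrees with a polynomial of total degree at most $r$ on at least a fraction $\gamma^{c_0}$ of $\mathbb K^k$.

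**Fact 4** (Valiant and Vazirani [22], followed by the parsimonious conversion to 3-CNF) There is a randomized polynomial-time map between 3-CNF formulas that preserves unsatisfiability. With at least inverse polynomial probability, it sends a satisfiable formula to one with exactly one satisfying assignment.

### B.2 The Construction

**Parameters.** Put

$$b=2k^4,\qquad\gamma=\frac1{4kb},\qquad\beta=\frac{\gamma^{c_0}}2,\qquad L=\Big\lceil\frac{2b}\beta\Big\rceil.$$

Let $q$ be the smallest prime with

$$q>\max\Big\{(kr/\gamma)^{c_0},\ rL^2,\ \frac{4rk(b+L+1)}\beta\Big\}, \tag{11}$$

and let $\mathbb K$ be the field with $q$ elements. Since $r\le k$, we have $q=k^{O(1)}$. A *global polynomial* is a polynomial on $\mathbb K^k$ of total degree at most $r$.

**Tests.** Regard $\Delta=\{a\in\mathbb Z_{\ge0}^k:\sum_ia_i\le r\}$ as a subset of $\mathbb K^k$. It has $\binom{k+r}r$ points. Every function on $\Delta$ extends to exactly one global polynomial, because evaluation on $\Delta$ is unitriangular in the basis $\prod_i\binom{x_i}{a_i}$, $a\in\Delta$.

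Assign distinct points of $\Delta$ to the variables of $\Phi$. A *test* consists of three points $a^1,a^2,a^3$, possibly repeated, and a set of allowed triples of values.

- Each clause gives a test that allows the Boolean triples satisfying it.
- Each unused point of $\Delta$ gives a test that requires the value zero there.

If $\Phi$ has exactly one satisfying assignment, then every variable occurs in a clause. Exactly one global polynomial then passes all tests.

**Views and labels.** There are three kinds of *views* $v$, each with a set of *labels* $\Lambda_v$.

- A *point* $x\in\mathbb K^k$ has $\Lambda_x=\mathbb K$.
- A *line* is a map $\sigma(t)=x+ty$ with $y\ne0$. Its labels are the univariate polynomials of degree at most $r$.
- A *test curve* is specified by a test and a point $x$. It is the polynomial map $\sigma$ of degree at most three with $\sigma(0)=x$ and $\sigma(j)=a^j$ for $j=1,2,3$. Its labels are the univariate polynomials $p$ of degree at most $3r$ for which $(p(1),p(2),p(3))$ is allowed.

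We call both lines and test curves *curves*. For a curve $\sigma$ and $t\in\mathbb K$, define $\pi_t:\Lambda_\sigma\to\Lambda_{\sigma(t)}$ by $\pi_t(p)=p(t)$.

A point has one order on its labels, namely $0<1<\dots<q-1$. A curve has $q$ orders: for each $t$, fix a linear order in which $\pi_t$ is nondecreasing. Let $\mathcal U_v$ consist of the subsets of $\Lambda_v$ whose indicator changes value at most $4k$ times along some order of $v$. Then:

- $\mathcal U_v$ is closed under complementation;
- $\mathcal U_v$ contains all sets of size at most $2k$;
- if $U\in\mathcal U_{\sigma(t)}$, then $\pi_t^{-1}U\in\mathcal U_\sigma$.

**The matrix.** We define $\hat{\mathbf F}$ as the adjacency matrix of a weighted graph.

1. There is a vertex $(v,U)$ for every view $v$ and every $U\in\mathcal U_v$.
2. For every curve $\sigma$, every $t$ and every $U\in\mathcal U_{\sigma(t)}$, join $(\sigma(t),U)$ to $(\sigma,\pi_t^{-1}U)$ with weight $k$. Repeated edges are kept once.
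3. Consider every choice of a view $v$, an order of $v$, a set $U$, and disjoint nonempty intervals $I_0,\dots,I_k$ of that order, such that all the sets
$$U_J=U\mathbin\triangle\bigcup_{j\in J}I_j,\qquad J\subseteq\{0,\dots,k\},$$
belong to $\mathcal U_v$. For each choice, add a fresh copy of the $(k+1)$-dimensional cube with edges of weight $1$. Join its corner $J$ to $(v,U_J)$ with weight $k$.

There are $q^{O(k)}$ views, and $|\Lambda_v|\le q^{3r+1}$. A member of $\mathcal U_v$, or a cube, is specified by an order, one bit and $O(k)$ positions in that order. The size and the construction time are therefore $q^{O(rk)}$. Also $D\ge q^k\ge2^k$. This proves (7).

### B.3 The Hidden Partition

From now on, assume that $\Phi$ has exactly one satisfying assignment, and let $P^*$ be the global polynomial that passes all tests. Each view has a *true label*: $\omega_x=P^*(x)$ for a point and $\omega_\sigma=P^*\circ\sigma$ for a curve.

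Put $(v,U)$ in $V_1$ if $\omega_v\in U$, and in $V_0$ otherwise. Put each cube corner on the side of the vertex to which it is attached. Let $\mathbf F$ be obtained by deleting all edges between $V_0$ and $V_1$.

No edge of weight $k$ is deleted, because $\pi_t(\omega_\sigma)=\omega_{\sigma(t)}$. In each cube, the true label belongs to at most one interval, so the deleted edges of that cube form a matching. The cubes are vertex-disjoint. Hence

$$\|\hat{\mathbf F}-\mathbf F\|\le1.$$

The partition reveals the assignment. Indeed, $P^*(x)$ is the unique $z$ for which $(x,\{z\})$ and $(x,\emptyset)$ lie on different sides.

Complementing all label sets is an automorphism of the weighted graph that exchanges $V_0$ and $V_1$. The two sides therefore have equal size, and it remains to show that $V_0$ is $\sqrt k$-connected.

### B.4 A Weak Cut Gives Functions of Low Degree

Suppose, for a contradiction, that a nonempty proper subset $S$ of $V_0$ satisfies

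$$\|\mathbf F_{S,V_0\setminus S}\|<\sqrt k. \tag{12}$$

This cut contains no edge of weight $k$. The vertices $(v,\emptyset)$ are connected to one another by such edges. Replacing $S$ with $V_0\setminus S$ if necessary, we may assume that none of them is in $S$.

Write $\Lambda_v'=\Lambda_v\setminus\{\omega_v\}$. For $U\in\mathcal U_v$ with $U\subseteq\Lambda_v'$, let $f_v(U)=1$ if $(v,U)\in S$, and $f_v(U)=0$ otherwise. Then

$$f_v(\emptyset)=0,\qquad f_{\sigma(t)}(U)=f_\sigma(\pi_t^{-1}U). \tag{13}$$

Since $S$ is nonempty, some $f_v$ takes the value $1$. We identify sets with their indicator vectors.

**Lemma 2** *Each $f_v$ extends to a Boolean function of degree at most $k$ on all subsets of $\Lambda_v'$.*

*Proof* Consider a cube of $v$ all of whose sets $U_J$ avoid $\omega_v$, and put $g(J)=f_v(U_J)$. The edges along which $g$ changes form a bipartite graph. Its biadjacency matrix is a submatrix of the matrix in (12), so $\rho(g)<\sqrt k$. By Fact 1, $g$ has no term of degree $k+1$. Equivalently,

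$$\sum_J(-1)^{|J|}f_v(U_J)=0. \tag{14}$$

By Möbius inversion, there is a unique multilinear polynomial $\tilde f$ of degree at most $k$ that agrees with $f_v$ on the subsets of $\Lambda_v'$ of size at most $k$. Because of its degree, $\tilde f$ also satisfies (14).

We prove by induction on $|U|$ that $\tilde f(U)=f_v(U)$ throughout the domain of $f_v$. Let $|U|>k$, and choose an order along which $U$ has at most $4k$ changes.

- If $U$ has at least $k+1$ maximal intervals, take $k+1$ of them as $I_0,\dots,I_k$. Deleting maximal intervals does not increase the number of changes.
- Otherwise, cut $U$ into exactly $k+1$ nonempty intervals. Any union of these has at most $2k+2\le4k$ changes.

In both cases we obtain a cube of the construction with $U_\emptyset=U$, and all its other sets are proper subsets of $U$. Equation (14) and the induction hypothesis give $\tilde f(U)=f_v(U)$.

Finally, the multilinear form of $\tilde f^2-\tilde f$ has degree at most $2k$ and vanishes on all sets of size at most $2k$. By Möbius inversion it is zero. Thus $\tilde f$ is Boolean. ∎

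We write $f_v$ for the extension too. A *witness* at $v$ is a set $U\subseteq\Lambda_v'$ with $|U|\le k$ and $f_v(U)=1$. Witnesses are nonempty by (13).

Every set on which $f_v$ equals $1$ contains a witness. Otherwise, the restriction of $f_v$ to its subsets would have degree at most $k$ and vanish on all sets of size at most $k$, so it would be zero.

**Lemma 3** *Let $\sigma$ be a curve.*

1. *If $U$ is a witness at $\sigma(t)$, there is a witness $Y$ at $\sigma$ with $\pi_tY\subseteq U$.*
2. *Let $Y$ be a witness at $\sigma$. Let $\mathcal P$ be a set of at most $L$ global polynomials such that $P\circ\sigma\notin Y$ for all $P\in\mathcal P$. For at least $(1-\beta)q$ nonzero values of $t$, the set $\pi_tY$ is a witness at $\sigma(t)$ that contains none of the values $P(\sigma(t))$, $P\in\mathcal P$.*

*Proof* By (13), $f_\sigma(\pi_t^{-1}U)=1$, so this set contains a witness. This proves part 1.

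For part 2, let $Z$ be a certificate for $f_\sigma$ at $Y$. By Fact 2 we may take $|Z|\le b$. Discard $t=0$, and every $t$ at which a member of $Y$ agrees with a member of

$$(Z\setminus Y)\cup\{\omega_\sigma\}\cup\{P\circ\sigma:P\in\mathcal P\}.$$

Each comparison involves two distinct polynomials of degree at most $3r$. By (11), the number of discarded values is at most $1+3rk(b+L+1)\le\beta q$.

For every remaining $t$, the set $\pi_tY$ avoids the true label and all the values $P(\sigma(t))$. Moreover, $\pi_t^{-1}\pi_tY$ has the same intersection with $Z$ as $Y$ does. Therefore

$$f_{\sigma(t)}(\pi_tY)=f_\sigma(\pi_t^{-1}\pi_tY)=f_\sigma(Y)=1.\qquad∎$$

### B.5 There Is No Weak Cut

For each point $x$, choose a certificate $Z_x\subseteq\Lambda_x'$ for $f_x$ at $\emptyset$, with $|Z_x|\le b$. Every witness at $x$ meets $Z_x$.

Let $\mathcal P$ consist of all global polynomials $P$ such that $P(x)\in Z_x$ for at least a fraction $\beta$ of the points. The sets $Z_x$ exclude the true labels, so $P^*\notin\mathcal P$. We shall construct witnesses that avoid all of $\mathcal P$, and then use them to find a further member of $\mathcal P$.

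**The list is short.** Two distinct global polynomials agree on at most a fraction $r/q$ of the points, by the Schwartz–Zippel lemma. Suppose $\mathcal P$ had $L$ members. Intersect their graphs with $\{(x,z):z\in Z_x\}$, which has at most $bq^k$ elements. Inclusion–exclusion and (11) would give

$$b\ge L\beta-\binom L2\frac rq\ge2b-\frac12,$$

which is false. So $\mathcal P=\{P_1,\dots,P_\ell\}$ with $\ell<L$.

**The list can be avoided at one point.** Some view has a witness. If it is a curve, apply Lemma 3(2) with the empty list. Thus some point has a witness.

Suppose that a point $x$ has a witness avoiding $P_1(x),\dots,P_{j-1}(x)$. Since $P_j\ne P^*$, it fails some test. Let $\sigma$ be the curve of that test with $\sigma(0)=x$, and lift the witness to a witness $Y$ at $\sigma$ by Lemma 3(1).

For $i<j$, the set $Y$ excludes $P_i\circ\sigma$, because of the values at $t=0$. It excludes $P_j\circ\sigma$, because this polynomial is not a label of $\sigma$. Lemma 3(2) now gives a point with a witness that avoids the values of $P_1,\dots,P_j$.

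Call $x$ *good* if it has a witness avoiding $P(x)$ for all $P\in\mathcal P$. Induction on $j$ shows that a good point $x_0$ exists.

**Most points are good.** Let $x$ be good, and let $\sigma(t)=x+ty$ be any line through it. By the two parts of Lemma 3, this line has a witness $Y$ with the following property:

$$\pi_tY\text{ is a witness avoiding }\{P(\sigma(t)):P\in\mathcal P\}\text{ for at least }(1-\beta)q\text{ nonzero }t. \tag{15}$$

For uniform nonzero $y$ and $t$, the point $x_0+ty$ is uniform on $\mathbb K^k\setminus\{x_0\}$. Applying (15) at $x_0$ shows that at least a fraction $1-\beta$ of all points are good.

**A further polynomial.** For a good point $x$, the set

$$Z_x'=Z_x\setminus\{P(x):P\in\mathcal P\}$$

is nonempty. Choose $g(x)$ uniformly at random from $Z_x'$ at good points, and put $g(x)=0$ elsewhere.

Take a line whose base point is good, and a witness $Y$ as in (15). For each $t$ counted there, $\sigma(t)$ is good and $\pi_tY$ meets $Z'_{\sigma(t)}$. Since $|Y|\le k$, one polynomial $p\in Y$ satisfies $p(t)\in Z'_{\sigma(t)}$ for at least a fraction $(1-\beta)/k$ of all $t$. Its expected agreement with $g$ on the line is at least $(1-\beta)/(kb)$.

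A uniform pair $(x,y)$ with $y\ne0$ gives a uniform affine line, and its base point is good with probability at least $1-\beta$. Hence some choice of $g$ has average agreement with polynomials of degree at most $r$, over all lines, of at least

$$\frac{(1-\beta)^2}{kb}\ge\gamma.$$

By Fact 3, a global polynomial $P$ agrees with this $g$ on at least a fraction $\gamma^{c_0}=2\beta$ of the points. At most a fraction $\beta$ of the points fail to be good. Thus $P(x)\in Z_x'$ on at least a fraction $\beta$ of the points.

Since $Z_x'\subseteq Z_x$, it follows that $P\in\mathcal P$. But then $P(x)\notin Z_x'$ for every good $x$, a contradiction. No set satisfies (12), and Proposition 2 is proved. ∎

### B.6 Proof of Theorem 2

By Fact 4, it suffices to find the solution of a uniquely satisfiable formula on $N$ variables. The polynomial increase in size and the polynomially many repetitions preserve both forms of running time in the theorem.

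Apply Proposition 2 with $\eta=1$ and $\delta=\lfloor\sqrt k\rfloor$. Divide the matrices, $\eta$ and $\delta$ by $2kD$, so that both matrices have norm at most $1/2$. Run the gathering algorithm up to its time bound, read an assignment from its output, and check that assignment. This takes time $\exp(O(rk\ln k))$ and never accepts an unsatisfiable formula. It finds a unique solution with probability at least $2/3$ provided that

$$\kappa(D)\le\lfloor\sqrt k\rfloor. \tag{16}$$

For part 1, put $r=\lceil\log_2N\rceil$, $s=\lceil1/\alpha\rceil$ and $k=r^s$. Then $\binom{k+r}r\ge2^r\ge N$. For large $N$, (7) gives $\ln D\le k^{1+2\alpha}$, and therefore

$$\kappa(D)\le k^{(1+2\alpha)(1/2-\alpha)}=k^{1/2-2\alpha^2}.$$

Condition (16) holds for large $N$, and the running time is $\exp((\ln N)^{O(1)})$.

For part 2, fix $r$ and put $k=\lceil rN^{1/r}\rceil$. Then $\binom{k+r}r\ge(k/r)^r\ge N$. The two bounds in (7) give $D\to\infty$ and $\ln D/\ln\ln D=O_r(k)$. Thus $\kappa(D)=o(\sqrt k)$, and (16) holds for large $N$. The running time is $\exp(O_r(N^{1/r}\ln N))$. As $r$ is arbitrary, the claim follows. ∎
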